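# Sharp Lower Bounds on the Number of Lifting Variables for Sums of Squares and Quadratic Matrix Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract:** Lifting methods replace the products of $d$ variables by $d(d+1)/2$ new variables, and the Gram matrix formulation of sums of squares is a lifting of the same kind. We ask whether an exact convex description can use fewer variables when linear matrix inequalities of any size, or arbitrary hyperbolicity cones, are allowed. For every $N$-dimensional space of polynomials, we prove that each such description of its cone of sums of squares has at least $N(N+1)/2$ variables in total. The Gram formulation is therefore optimal. It is also optimal for certificates of Putinar and Schmüdgen type whose constraints vanish at a common point with independent gradients. For every $d$, we obtain a bounded, strictly feasible quadratic matrix inequality problem with $d$ quadratic variables whose convex hull needs exactly $d(d+1)/2$ additional variables. Exact counts follow for nonnegative univariate polynomials and for the single-input Kalman–Yakubovich–Popov cone.

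**Keywords:** quadratic matrix inequality; lifting; sum of squares; hyperbolicity cone; extended formulation

## 1. Introduction

We study convex descriptions of problems of the form

$$
\begin{aligned}
\min_{x\in\mathbb R^n}\quad & x^TQx+q^Tx\\
\text{s.t.}\quad & \sum_{i,j=1}^d x_ix_jA_{ij}+\sum_{i=1}^n x_iA_{i0}+A_{00}\succeq0,\qquad \mathcal Ax-b\in\mathcal K,
\end{aligned}\tag{1}
$$

where $A_{ij}\in\mathbb S^m$ and the last constraint is a linear conic one. Put $\bar x=(x_1,\dots,x_d)$. Substituting $Y\in\mathbb S^d$ for $\bar x\bar x^T$ and relaxing gives

$$
\sum_{i,j=1}^d Y_{ij}A_{ij}+\sum_{i=1}^n x_iA_{i0}+A_{00}\succeq0,\qquad Y\succeq\bar x\bar x^T,\qquad \mathcal Ax-b\in\mathcal K.\tag{2}
$$

The lifting-penalty method of Liu, Yang and Yu [1] solves a sequence of semidefinite programs over a set of this kind. In their experiments, the running time appears to depend more on $d$ than on $n$ or $m$. This raises the question of whether all entries of $Y$ are needed. The same question arises for the Gram matrix in sum-of-squares programming and for the Lyapunov matrix in the Kalman–Yakubovich–Popov (KYP) lemma [2].

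The existence of lifted linear matrix inequality (LMI) descriptions was studied in [3,4]. Lower bounds have concentrated on the size of the matrices; see [5,6]. Following Fawzi [7], Averkov [8] used neighborliness and Ramsey's theorem to prove that the cone of sums of squares needs an LMI at least as large as its Gram matrix. Saunderson [9] extended this obstruction to cones without long chains of faces, including hyperbolicity cones of small degree. These are the closest earlier results.

They do not determine the number of variables, because a large LMI may have few of them. For example, the usual lifting of the nuclear norm ball has quadratically many additional variables, but an exponentially large LMI describes that ball with none [10]. Rigid convexity [11] and facial exposedness [12] are necessary for a description without additional variables, but their failure only shows that one is needed. Hyperbolic programming [13,14] offers further freedom. Strictly hyperbolic polynomials define spectrahedra [15], whereas a recent preprint [16] gives hyperbolicity cones with no semidefinite lift.

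Our purpose is to determine the number of variables with no restriction on matrix size or hyperbolic degree. We prove the following.

- The Gram formulation of a cone of sums of squares has the least possible number of variables. This remains true with constraints that vanish at a common point with independent gradients (Theorem 1).
- For every $d$, there is an instance of (1) for which (2) describes the convex hull of the feasible set and no description uses fewer variables (Theorem 2).
- If a set has an infinite $q$-neighborly family of valid inequalities, then in every description some single constraint spans at least $(q+1)(q+2)/2$ dimensions (Theorem 3). For sums of squares, this strengthens Averkov's bound.
- For polynomials nonnegative on $\mathbb R$, every conic lifting of least dimension has the entries of a Gram matrix as its variables, up to a linear change of coordinates (Theorem 4).

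To our knowledge, these exact counts are new even for LMIs, except when the answer is zero or one. Section 2 contains the proofs, Section 3 evaluates the bounds for standard cones, and Section 4 concludes. Table 1 lists the notation.

**Table 1.** Notation.

| Symbol | Meaning |
|---|---|
| $\mathbb S^m$, $A\bullet B$ | Real symmetric $m\times m$ matrices and their trace inner product |
| $\mathbb R[t]_k$ | Univariate polynomials of degree at most $k$ |
| $\Delta(N)$ | $N(N+1)/2$ |
| $K^*$ | Linear functionals that are nonnegative on the cone $K$ |
| $\dim K$, $\operatorname{ri}K$ | Dimension of the span of $K$; relative interior of $K$ |
| $K^W$ | The face $K\cap\ker W$, for $W\in K^*$ |
| $L(x)$ | The subspace $\{a: x\pm\varepsilon a\in K\text{ for some }\varepsilon>0\}$, for $x\in K$ |
| $\partial_zh$ | Derivative of $h$ in the direction $z$ |

## 2. Lower Bounds for Liftings

We first show that the span of two nearby faces of a hyperbolicity cone must miss certain points of the cone (Lemma 3). Repeating this observation produces many linearly independent vectors in any lifting.

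A real form $h$ on a finite-dimensional space $E$ is *hyperbolic* with respect to $e$ if $h(e)>0$ and, for every $a\in E$,

$$h(a+\tau e)=h(e)\prod_j(\tau+\lambda_j)$$

with real $\lambda_j$. These are the *eigenvalues* of $a$ with respect to $e$. The *hyperbolicity cone* $K$ consists of the points whose eigenvalues are nonnegative. The determinant gives the positive semidefinite cone, and a constant gives $K=E$. We use two published facts.

**(H1)** The cone $K$ is closed and convex, and its interior consists of the points with positive eigenvalues. The form $h$ is hyperbolic with respect to every $e\in\operatorname{int}K$, with the same cone [17]. In particular, $h(a+ie)\ne0$ for $a\in E$ and $e\in\operatorname{int}K$.

**(H2)** Every face of $K$ is a hyperbolicity cone in its span [18]. Hence so is every linear preimage of $K$: pull back the form of the smallest face containing its image.

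A *representation* of a nonempty closed convex set $C\subseteq\mathbb R^D$ is an identity

$$
C=\operatorname{cl}\{z:\ \exists y\in\mathbb R^k,\ \ \mathcal A_i(z,y)\in K_i,\ i=1,\dots,l\},\tag{3}
$$

with affine maps $\mathcal A_i$ and hyperbolicity cones $K_i$. Because of the closure, (3) covers every such formulation that gives the correct infimum for all linear objectives. We write $\operatorname{aux}(C)$ for the least possible $k$. The *width* of the $i$th constraint is the dimension of the linear span of the range of $\mathcal A_i$. For an LMI, it is the dimension spanned by the coefficient matrices, including the constant one.

In Lemmas 1–5, $K\subseteq E$ is the hyperbolicity cone of $h$, and $\psi_z=\partial_zh/h$. The function $\psi_z$ is homogeneous of degree $-1$. We begin with a classical form of interlacing.

**Lemma 1.** *Let $a\in E$, $e\in\operatorname{int}K$ and $z\in K$. Then*

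$$
\psi_z(a+\tau e)=\sum_\lambda\frac{m_\lambda}{\tau+\lambda},\qquad m_\lambda\ge0,\qquad \sum_\lambda m_\lambda=\psi_z(e),\tag{4}
$$

*where $\lambda$ runs over the distinct eigenvalues of $a$. The residue $m_\lambda=m_\lambda(a;e,z)$ is linear in $z$. For $z=e$, it is the multiplicity of $\lambda$.*

**Proof.** Let $\operatorname{Im}\tau>0$. By (H1), the polynomial $\sigma\mapsto h(a+\tau e+\sigma z)$ has no root with $\operatorname{Im}\sigma\ge0$. Its logarithmic derivative at $0$, which is $\psi_z(a+\tau e)$, therefore has nonpositive imaginary part. A real rational function of $\tau$ with this property has only simple real poles, with positive residues. Finally, $\tau\psi_z(a+\tau e)\to\psi_z(e)$ as $\tau\to\infty$. This proves (4), and the remaining statements are immediate. ∎

Put $m_0=0$ if $0$ is not an eigenvalue. By (4),

$$
m_0(a;e,z)=\lim_{\tau\to0}\tau\psi_z(a+\tau e)=\inf_{\rho>0}\operatorname{Re}\big(i\rho\,\psi_z(a+i\rho e)\big).\tag{5}
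$$

Thus $m_0$ is upper semicontinuous in $a$ and invariant under positive scaling of $a$.

For $x\in K$, let $\operatorname{rk}x$ be the number of nonzero eigenvalues of $x$, that is, the degree of $M\mapsto h(e+Mx)$. On $\operatorname{int}K$, the form $h$ is positive and nondecreasing in the directions of $K$. Comparing growth as $M\to\infty$ shows that $\operatorname{rk}x$ is independent of $e$, and that $\operatorname{rk}x'\le\operatorname{rk}x$ when $x',x-x'\in K$.

**Lemma 2.** *Let $x,z\in K$ and $e\in\operatorname{int}K$.*

*(i) If $a\in L(x)$, then $m_0(a;e,z)\ge m_0(x;e,z)$.*

*(ii) If $W\in K^*$ and $W(x)=0$, then $m_0(x;e,z)\,W(e)\ge W(z)$.*

**Proof.** (i) Let $\nu=\deg h-\operatorname{rk}x$. Denote by $\alpha(u)$ and $\beta(u)$ the coefficients of $\tau^\nu$ in $h(u+\tau e)$ and $\tau\,\partial_zh(u+\tau e)$. If the eigenvalue $0$ of $u$ has multiplicity exactly $\nu$, then $\alpha(u)\ne0$ and $m_0(u)=\beta(u)/\alpha(u)$.

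For large $s$, the point $x+a/s$ lies between $x/2$ and $2x$ in the order defined by $K$, so it has the same rank as $x$. Hence $h(a+sx+\tau e)$ is divisible by $\tau^\nu$ identically in $s$, and

$$\alpha(a+sx)=\lim_{\rho\downarrow0}(i\rho)^{-\nu}h(a+sx+i\rho e)$$

is a nonzero real polynomial in $s$. By (H1) and Hurwitz's theorem, it has no root with $\operatorname{Im}s>0$. All its roots are therefore real.

At every real $s$ that is not a root, $(\beta/\alpha)(a+sx)=m_0(a+sx)\in[0,\psi_z(e)]$. A rational function that is bounded on the real line and has no nonreal pole is constant. The constant is

$$\lim_{s\to\infty}m_0(x+a/s)=\beta(x)/\alpha(x)=m_0(x).$$

Let $s\to0$ and use upper semicontinuity.

(ii) For $u\in\operatorname{int}K$, the number $\psi_z(u)$ is the sum of the eigenvalues of $z$ with respect to $u$. These are nonnegative, so $\psi_z(u)u-z\in K$. Apply $W$ with $u=x+\tau e$, and let $\tau\downarrow0$. ∎

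The next lemma is the main step.

**Lemma 3.** *For all $x,y\in K$, there is $M>0$ such that every $W\in K^*$ with $M\,W(x)<W(y)$ satisfies*

$$y\notin L(x)+\operatorname{span}K^W.$$

**Proof.** Fix $e\in\operatorname{int}K$, and write $\psi=\psi_y$. For $0<\varepsilon\le1$, let $\lambda_j$ be the eigenvalues of $x$ with respect to $y+\varepsilon e$, and put

$$
\theta(M,\varepsilon)=\sum_{\lambda_j>0}\frac1{1+M\lambda_j}=\operatorname{rk}x-M\psi_x(y+Mx+\varepsilon e).
$$

By Lemma 1, the last expression is nondecreasing in $\varepsilon$. Choose $M$ with $\theta(M,1)\le1/4$. Set $v=y+Mx$ and $v_\varepsilon=v+\varepsilon e$.

Since $\varepsilon e\in K$, each residue $m_\lambda(x;y+\varepsilon e,y)$ is at most the multiplicity of $\lambda$. Also, $m_0(x;y+\varepsilon e,y)=m_0(x;v_\varepsilon,y)$ by (5) and homogeneity. Thus (4), with $\tau=1/M$, gives

$$
\psi(v_\varepsilon)=\sum_\lambda\frac{m_\lambda(x;y+\varepsilon e,y)}{1+M\lambda}\le m_0(x;v_\varepsilon,y)+\frac14.\tag{6}
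$$

We have $0\le\psi(v_\varepsilon)\le\deg h$. From now on, $\varepsilon\to0$ along a sequence for which $\psi(v_\varepsilon)$ has a limit $T$.

Suppose that $MW(x)<W(y)$, so that $W(y)/W(v)>1/2$, and that the conclusion fails. Then $v=a-b$ with $a\in L(x)$ and $b\in\operatorname{span}K^W$. Note that $b\in L(x')$ for $x'\in\operatorname{ri}K^W$. By (5), (6) and Lemma 2, for every $\rho>0$,

$$
\operatorname{Re}\big(i\rho\,\psi(a+i\rho v_\varepsilon)\big)\ge\psi(v_\varepsilon)-\frac14,\qquad
\operatorname{Re}\big(i\rho\,\psi(b+i\rho v_\varepsilon)\big)\ge\frac{W(y)}{W(v_\varepsilon)}.\tag{7}
$$

To pass to the limit, expand $h(u+\delta e)=\delta^r(g(u)+O(\delta))$ for $u$ in the span of $a,x,y$, where $g$ is a nonzero real form on this span. By homogeneity, $g(a+\sigma x+\sigma'y)$ is a nonzero polynomial in $(\sigma,\sigma')$. Letting $\delta\to0$ along the positive imaginary axis, (H1) and Hurwitz's theorem show that it has no zero with $\operatorname{Im}\sigma>0$ and $\operatorname{Im}\sigma'>0$. Hence

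$$R(\tau)=\frac{\partial_yg(a+\tau v)}{g(a+\tau v)}$$

is defined for $\operatorname{Im}\tau>0$. There it is the limit of $\psi(a+\tau v+\delta e)$ as $\delta\to0$ through nonzero complex values. Because $b=a-v$, we obtain

$$\psi(a+\tau v_\varepsilon)\to R(\tau),\qquad \psi(b+\tau v_\varepsilon)\to R(\tau-1).$$

The first limit and (4) give $\operatorname{Im}R(\tau)\le0$ and $|R(\tau)|\le T/\operatorname{Im}\tau$. Therefore,

$$R(\tau)=\sum_\lambda\frac{n_\lambda}{\tau+\lambda}$$

with real $\lambda$, $n_\lambda\ge0$ and $\sum_\lambda n_\lambda\le T$. In (7), let $\varepsilon\to0$ and then $\rho\to0$. This yields $n_0\ge T-1/4$ and $n_1>1/2$, a contradiction. ∎

For the positive semidefinite cone, Lemma 3 has a simple explanation. If $Y\in L(X)+\operatorname{span}K^W$ and $u$ lies in the range of the matrix $W$, then $Yu\perp\ker X$. For such vectors, $u^TYu$ is at most a fixed multiple of $u^TXu$. The residues above take the place of kernel vectors.

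**Lemma 4.** *Let $x\in K$, $q\ge0$ and $W_1,W_2,\ldots\in K^*$. Suppose that, for each $S\subset\mathbb N$ with $|S|\le q$, a point $y_S\in K$ satisfies*

$$W_j(y_S)=0\ \ (j\in S),\qquad W_j(y_S)>0\ \text{ for all large }j,\qquad W_j(x)/W_j(y_S)\to0.$$

*Then $q+1$ of the points $y_S$ are linearly independent modulo $L(x)$.*

**Proof.** Start with $S_0=\emptyset$. For $i=0,\dots,q$, Lemma 3 provides $j_i$ such that

$$y_{S_i}\notin L(x)+\operatorname{span}K^{W_{j_i}}.$$

Put $S_{i+1}=S_i\cup\{j_i\}$. The later points $y_{S_{i+1}},\dots,y_{S_q}$ belong to $K^{W_{j_i}}$. Thus no $y_{S_i}$ lies in the span of $L(x)$ and the later points. ∎

To handle closures, we use the localization of Atiyah, Bott and Gårding [19]. For $x\in K$, let $h_x$ be the nonzero form defined by $h(x+\varepsilon z)=\varepsilon^\nu(h_x(z)+O(\varepsilon))$. We include a proof of the known properties that we need.

**Lemma 5.** *The form $h_x$ is hyperbolic with respect to every $e\in\operatorname{int}K$. Its cone $K_x$ contains $K$ and the line $\mathbb Rx$, and $K_x^*=\{W\in K^*:W(x)=0\}$.*

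**Proof.** By Hurwitz's theorem, $h_x$ has no zero in $E+i\operatorname{int}K$. In particular, it is nonzero on $\operatorname{int}K$, where it is a limit of positive functions. So $h_x$ is hyperbolic and $K\subseteq K_x$. Homogeneity of $h$ gives $h_x(z+sx)=h_x(z)$, whence $\mathbb Rx\subseteq K_x$. This proves one inclusion for $K_x^*$.

Conversely, let $W\in K^*$ with $W(x)=0$ and $W(e)=1$, and let $W(z)<0$. Write $\varepsilon\lambda_\varepsilon$ for the least eigenvalue of $x+\varepsilon z$. Then $\lambda_{\min}(z)\le\lambda_\varepsilon\le W(z)$. A limit point $\lambda<0$ of $\lambda_\varepsilon$ as $\varepsilon\downarrow0$ satisfies $h_x(z-\lambda e)=0$. Thus $z\notin K_x$. ∎

**Lemma 6.** *Given (3), there are a space $E$ with $\dim E\le D+k+1$, hyperbolicity cones $K_0',\dots,K_l'\subseteq E$ with a common interior point, and a linear map $\pi$ such that the hyperbolicity cone $K=\bigcap_iK_i'$ satisfies*

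$$\pi(K)=\operatorname{cl}\operatorname{cone}(C\times\{1\}).$$

*Moreover, $\dim(K_0')^*\le1$, and $\dim(K_i')^*$ is at most the width of the $i$th constraint for $i\ge1$.*

**Proof.** Homogenize the constraints with a variable $s$, and add $s\ge0$ as constraint $0$. Let $E$ be the span of the solution cone, let $K_i'\subseteq E$ be defined by the $i$th constraint, and put $\pi(z,y,s)=(z,s)$. By (H2), each $K_i'$ is a hyperbolicity cone, and the product of their forms defines $K$. All assertions now hold, except that $\pi(K)$ may be a proper dense subset of the required cone.

Suppose that $0\ne x\in K\cap\ker\pi$. Localization respects products, so $K_x=\bigcap_i(K_i')_x$. By Lemma 5, each linear functional that is nonnegative on $\pi(K)$ is nonnegative on $\pi(K_x)$. Hence $\pi(K)\subseteq\pi(K_x)\subseteq\operatorname{cl}\pi(K)$.

Replace each $K_i'$ by the section of $(K_i')_x$ by a fixed linear hyperplane complementary to $\mathbb Rx$. This lowers $\dim E$, preserves the closure of the image, and does not increase the dimensions of the duals. After finitely many steps, $K\cap\ker\pi=\{0\}$, and then $\pi(K)$ is closed. ∎

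We can now prove the main result.

**Theorem 1.** *Let $g_1,\dots,g_r$, with $r\ge0$, be polynomials that vanish at a point $\xi\in\mathbb R^n$ and have linearly independent gradients there. For $I\subseteq\{1,\dots,r\}$, put $g_I=\prod_{i\in I}g_i$, and let $V_I$ be a space of polynomials of finite dimension $N_I\ge0$. Let $C$ be a closed convex subset of a $D$-dimensional space of polynomials such that:*

*(a) $C$ contains $0$ and a positive multiple of $g_If^2$ for all $I$ and $f\in V_I$;*

*(b) for some neighborhood $U$ of $\xi$, all elements of $C$ are nonnegative on $U\cap\{g_1\ge0,\dots,g_r\ge0\}$.*

*Then every representation (3) of $C$ satisfies*

$$D+k\ \ge\ \sum_I\Delta(N_I).\tag{8}$$

*If $C$ is the closed convex cone generated by the $g_If^2$ and $D=\dim C$, the Gram matrix formulation attains equality.*

**Proof.** Complete $g_1,\dots,g_r$ to analytic coordinates $u_1,\dots,u_n$ centered at $\xi$. Choose $w_1,\dots,w_n>0$ linearly independent over $\mathbb Q$, and let $\xi(t)$ be the point with $u_i=t^{w_i}$, for small $t>0$. The power series of a nonzero polynomial $f$ has a unique monomial of least $w$-weight. Thus

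$$f(\xi(t))=t^{\operatorname{ord}f}(c+o(1)),\qquad c\ne0,\qquad \operatorname{ord}f\in\textstyle\sum_i\mathbb Zw_i.$$

Put $\operatorname{ord}0=\infty$. Modulo $2\sum_i\mathbb Zw_i$, the order of a nonzero $g_If^2$ is $\sum_{i\in I}w_i$, so it determines $I$.

Take $K$ and $\pi$ from Lemma 6, and let $p_y$ be the polynomial component of $\pi(y)$. Define the convex cones

$$K_{\ge\gamma}=\{y\in K:\operatorname{ord}p_y\ge\gamma\},\qquad K_{>\gamma}=\{y\in K:\operatorname{ord}p_y>\gamma\}.$$

Fix $I$. By elimination of leading coefficients, the nonzero elements of $V_I$ have exactly $N_I$ orders $o_0>o_1>\cdots$. For $0\le q<N_I$, the space $V=\{f\in V_I:\operatorname{ord}f\ge o_q\}$ has dimension $q+1$. With $\gamma=\operatorname{ord}g_I+2o_q$, we claim that

$$\dim K_{\ge\gamma}-\dim K_{>\gamma}\ge q+1.\tag{9}$$

Let $\ell(f)=\lim_{t\downarrow0}t^{-o_q}f(\xi(t))$, a nonzero functional on $V$. Choose small $t_j\downarrow0$ so that $\ell$ and any $q$ of the evaluations at the points $\xi(t_j)$ are linearly independent on $V$. This can be done inductively. Indeed, $\ell$ and at most $q-1$ evaluations annihilate some nonzero $f\in V$, and $f(\xi(t))\ne0$ for all sufficiently small $t$.

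For $|S|\le q$, choose $f_S\in V$ with $\ell(f_S)=1$ and $f_S(\xi(t_j))=0$ for $j\in S$. By (a), there is $y_S\in K$ with $p_{y_S}=g_If_S^2$. This polynomial has order exactly $\gamma$. By (b), $W_j(y)=p_y(\xi(t_j))$ defines an element of $K^*$. For $x\in\operatorname{ri}K_{>\gamma}$, we have $W_j(x)/W_j(y_S)\to0$ and $K_{>\gamma}\subseteq L(x)$. Lemma 4 now gives (9).

Different pairs $(I,q)$ give different numbers $\gamma$, so the dimension drops (9) occur at different places in one chain of cones. Every cone in this chain contains a preimage of $(0,1)$, which is nonzero. Therefore,

$$D+k+1\ge\dim K\ge1+\sum_I\sum_{q=0}^{N_I-1}(q+1),$$

which is (8).

Finally, let $v_I$ be a column of basis elements of $V_I$. The generated cone is the image of the tuples $G_I\succeq0$ under $(G_I)\mapsto\sum_Ig_I\,v_I^TG_Iv_I$. Parametrizing the kernel of this map gives a representation with $\sum_I\Delta(N_I)-D$ additional variables. ∎

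We return to problem (1).

**Theorem 2.** *For every $d\ge1$, there is an instance of (1) with $n=3d+4$ and $m=d+2$ whose feasible set $\mathcal F$ is compact and contains a strictly feasible point, such that (2) projects onto $\operatorname{conv}\mathcal F$ and*

$$\operatorname{aux}(\operatorname{conv}\mathcal F)=d(d+1)/2.$$

**Proof.** Index $G\in\mathbb S^{d+2}$ by $0,\dots,d+1$. Let $p_G(t)=\sum_{i,j}G_{ij}t^{i+j}$, and let $G^\circ$ be the central block, indexed by $1,\dots,d$. The entries with $i\le j$ outside this block have the index sums $0,\dots,2d+2$, each exactly once. Hence $G\mapsto(p_G,G^\circ)$ is a linear bijection onto $\mathbb R[t]_{2d+2}\times\mathbb S^d$. Denote its inverse by $\Gamma$, and set

$$
\mathcal F=\Big\{(x,p,s)\in\mathbb R^d\times\mathbb R[t]_{2d+2}\times\mathbb R:\ \Gamma(p,xx^T+sI)\succeq0,\ \ s\ge0,\ \ \int_0^1p\le1\Big\}.
$$

We have $\int_0^1p_G=H\bullet G$, where $H\succ0$ is the Hilbert matrix. So $\mathcal F$ is compact. For small $\varepsilon>0$, the point $(0,p_{\varepsilon I},\varepsilon)$ is strictly feasible.

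The projection of (2) contains $\operatorname{conv}\mathcal F$. Conversely, let $(x,Y,p,s)$ satisfy (2), and put $G=\Gamma(p,Y+sI)$. The generalized Schur complement gives

$$G=T(Y+sI)T^T+Z,$$

where the central rows of $T$ form the identity, $Z\succeq0$ and $Z^\circ=0$. Let $B=T^THT\succ0$. The set

$$\{(x',Y'):\ Y'\succeq x'x'^T,\ \ B\bullet Y'=B\bullet Y\}$$

is a compact section of the positive semidefinite cone in $\mathbb S^{d+1}$ by two affine equations. The rank $\varrho$ of an extreme point satisfies $\Delta(\varrho)\le2$ [20], so $\varrho=1$. Thus $(x,Y)$ is a convex combination of points $(x_i,x_ix_i^T)$ with $x_i^TBx_i=B\bullet Y$. Put $G_i=T(x_ix_i^T+sI)T^T+Z$. The points $(x_i,p_{G_i},s)$ lie in $\mathcal F$, and the same convex combination of them is $(x,p,s)$. Hence (2) is exact.

Setting $x=0$ and $s=0$ in $\operatorname{conv}\mathcal F$ leaves the set $C$ of sums of squares $p\in\mathbb R[t]_{2d+2}$ with $\int_0^1p\le1$. Suppose that $\operatorname{conv}\mathcal F$ has a representation with $k$ additional variables. The subspace $x=0$, $s=0$ meets only the boundary of $\operatorname{conv}\mathcal F$, so we first remove the closure by Lemma 6.

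Since $\mathcal F$ has interior points, the resulting map $\pi:E\to\mathbb R^{n+1}$ is onto, and $\dim\ker\pi\le k$. Coordinates on $\ker\pi$ give a representation with at most $k$ additional variables in which no closure is needed. Its section represents $C$. Theorem 1, with $r=0$ and $N_\emptyset=d+2$, gives

$$k\ge\Delta(d+2)-(2d+3)=\Delta(d).\qquad\blacksquare$$

We next show that the variables cannot be distributed over many constraints of small width. Call a sequence of functions $\ell_j$, nonnegative on a set $C$, *$q$-neighborly* if for every $q$-element set $S\subset\mathbb N$ some $z\in C$ has $\ell_j(z)=0$ for $j\in S$ and $\ell_j(z)>0$ for all large $j$. This property passes to subsequences. Its combination with Ramsey's theorem follows [8,9].

**Lemma 7.** *If a hyperbolicity cone $K\subseteq E$ has a $q$-neighborly sequence $W_j\in K^*$, then $\dim K^*\ge\Delta(q+1)$.*

**Proof.** We use induction on $q$ and, for fixed $q$, on $\dim E$. The case $q=0$ is clear, so let $q\ge1$. Restricting to a complement of the largest subspace in $K$, we may assume that $K$ is pointed. Then $\dim K^*=\dim E$.

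Suppose that infinitely many $W_j$ vanish at some nonzero $x\in K$. By Lemma 5, they form a $q$-neighborly sequence for $K_x$, and hence for its section by a hyperplane complementary to $\mathbb Rx$. Induction applies. We may thus assume that each nonzero point of $K$ is annihilated by only finitely many $W_j$.

After scaling and passing to a subsequence, $W_j\to W\ne0$. The proper face $F=K^W$ is a pointed hyperbolicity cone in its span. Write $K_S=\bigcap_{j\in S}K^{W_j}$, with $K_\emptyset=K$. By Ramsey's theorem, we may assume that $K_S\subseteq F$ holds either for all $q$-element sets $S$ or for none.

In the first case, the sequence is $q$-neighborly on $F$, and induction on the dimension applies.

In the second case, choose $y_S\in K_S\setminus F$ for $|S|\le q$, and take $x\in\operatorname{ri}F$. Then $W_j(x)\to0$ and $W_j(y_S)\to W(y_S)>0$. Lemma 4 gives $\dim E-\dim F\ge q+1$. Now let $|S|=q-1$. Unit vectors $y_j\in K_{S\cup\{j\}}$ have a limit point $y\in K_S\cap F$. Since $y\ne0$, we have $W_j(y)>0$ for all large $j$. So the sequence is $(q-1)$-neighborly on $F$, and $\dim F\ge\Delta(q)$. Adding the two bounds finishes the proof. ∎

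**Theorem 3.** *Let $q\ge1$, and let a closed convex set $C$ have a $q$-neighborly sequence of affine functions. Then every representation (3) of $C$ has a constraint of width at least $\Delta(q+1)$.*

**Proof.** Take the cones of Lemma 6. The affine functions give a $q$-neighborly sequence $W_j\in K^*$, with witnesses $y_S$. Since the cones $K_i'$ have a common interior point, $W_j=\sum_iW_j^i$ with $W_j^i\in(K_i')^*$. Each term vanishes at $y_S$ when $j\in S$.

By a diagonal argument, pass to a subsequence along which each of the countably many sequences $W_j^i(y_S)$ is eventually zero or eventually positive. Color $S$ by an index $i$ for which it is eventually positive. Ramsey's theorem gives an infinite set of indices whose $q$-element subsets have one color $i$. Along this set, $W_j^i$ is $q$-neighborly on $K_i'$. By Lemma 7, $\dim(K_i')^*\ge\Delta(q+1)>1$. Hence $i\ne0$, and the claim follows from Lemma 6. ∎

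Our last theorem describes the case of equality for univariate polynomials.

**Theorem 4.** *Let $d\ge1$, let $K$ be a hyperbolicity cone in a space $E$ of dimension $\Delta(d+1)$, and let a linear map $\pi$ send $K$ onto the cone of nonnegative polynomials in $\mathbb R[t]_{2d}$. Then there is a linear bijection $\Lambda:\mathbb S^{d+1}\to E$ with $\pi\Lambda(G)=\sum_{i,j=0}^dG_{ij}t^{i+j}$. If $f$ has degree $d$, distinct real roots and coefficient vector $c$, then $\Lambda(cc^T)$ is the only point of $K$ mapped to $f^2$.*

**Proof.** For a finite set $S\subset\mathbb R$, put $f_S=\prod_{\sigma\in S}(t-\sigma)$ and $K(S)=\{y\in K:\pi(y)\text{ vanishes on }S\}$. Let $|S|\le d$ and $s\notin S$, and choose distinct $t_j\to s$ outside $S\cup\{s\}$. Apply Lemma 4 to the evaluations at $t_j$, a point $x\in\operatorname{ri}K(S\cup\{s\})$, and preimages of $f_S^2\prod_{j\in J}(t-t_j)^2$ for $|J|\le d-|S|$. It gives

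$$\dim K(S)-\dim K(S\cup\{s\})\ge d-|S|+1.$$

Consequently, $\dim K(S)\le3$ when $|S|=d-1$. The image of this cone contains $f_S^2$ times every nonnegative quadratic, so $\pi$ is injective on $\operatorname{span}K(S)$.

For distinct $s_1,\dots,s_d$, the polynomial $\prod_i(t-s_i)^2$ therefore has a unique preimage $y(s)\in K$. With the other coordinates fixed, $y(s)$ is a polynomial of degree at most two in $s_i$. Take pairwise disjoint dense sets $D_1,\dots,D_d\subset\mathbb R$. By interpolation, $y$ agrees on $\prod_iD_i$ with a polynomial map $\tilde y$ of degree at most two in each variable. By continuity, $\tilde y(s)\in K$ and $\pi\tilde y(s)=\prod_i(t-s_i)^2$ for all $s\in\mathbb R^d$. Uniqueness shows that $\tilde y$ is symmetric.

A symmetric polynomial of degree at most two in each variable has total degree at most two in the elementary symmetric polynomials. Thus $\tilde y(s)=\Lambda(cc^T)$ with $\Lambda$ linear, where $c$ is the coefficient vector of $\prod_i(t-s_i)$. These matrices $cc^T$ span $\mathbb S^{d+1}$, which proves the formula for $\pi\Lambda$.

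The evaluations at $1,2,\dots$ are $d$-neighborly on $K\cap\operatorname{range}\Lambda$. By (H2) and Lemma 7, $\Lambda$ has rank at least $\Delta(d+1)$, so it is bijective. The statement for nonmonic $f$ follows by scaling. ∎

## 3. Examples

In this section, we evaluate the bounds for cones used in polynomial optimization and control. Every value below is attained by LMIs, so hyperbolic constraints save no variable in these cases.

**Example 1** (Positivity certificates). Theorem 1 gives the values in Table 2, where $N_k=\binom{n+k}{n}$ and $k\ge1$.

**Table 2.** Least number of additional variables.

| Cone | Constraints $g_i$ | $\operatorname{aux}$ |
|---|---|---|
| Sums of squares $\Sigma_{2k}$ of degree at most $2k$ in $n$ variables | none | $\Delta(N_k)-N_{2k}$ |
| $\Sigma_{2k}+(1-x^Tx)\Sigma_{2k-2}$ | $1-x^Tx$ | $\Delta(N_k)+\Delta(N_{k-1})-N_{2k}$ |
| Polynomials in $\mathbb R[t]_{2k}$ nonnegative on $\mathbb R$ | none | $k(k-1)/2$ |
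| Polynomials in $\mathbb R[t]_k$ nonnegative on $[0,\infty)$ | $t$ | $\lfloor k^2/4\rfloor$ |
| $\mathbb S^m$-valued polynomials of degree at most $2k$, positive semidefinite on $\mathbb R$ | none | $mk(mk-1)/2$ |
| Sums of a positive semidefinite and an entrywise nonnegative matrix in $\mathbb S^n$ | $x_1,\dots,x_n$ | $n(n-1)/2$ |

The third and fourth rows use the classical decompositions $p=\sigma_0$ and $p=\sigma_0+t\sigma_1$, with sums of squares $\sigma_i$ [21]. In the fourth row, the two spaces have dimensions $\lfloor k/2\rfloor+1$ and $\lceil k/2\rceil$. A projective change of variable gives the same count for a nondegenerate compact interval.

For the fifth row, $P(t)\succeq0$ on $\mathbb R$ exactly when $u^TP(t)u$ is a sum of squares [22]. The space being squared is spanned by the $m(k+1)$ monomials $u_it^j$.

For the last row, take $\xi=0$, let $V_\emptyset$ be the linear forms, let $V_I$ be the constants for $|I|=2$, and let the other spaces be zero. For $n\le4$, this is the copositive cone [23]. Thus the $4\times4$ copositive cone needs exactly six additional variables.

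**Example 2** (A single wide constraint). Let $V$ be a space of polynomials of dimension $N\ge2$. Choose a sequence of points such that any $N$ of the evaluations are independent on $V$. These evaluations are $(N-1)$-neighborly on the cone of sums of squares from $V$. By Theorem 3, every representation of this cone has a constraint of width at least $\Delta(N)$.

An LMI of size $m$ has width at most $\Delta(m)$, so we recover the bound $m\ge N$ of [8]. Theorem 3 also excludes any finite number of arbitrarily large LMIs if each has fewer than $\Delta(N)$ independent coefficient matrices.

**Example 3** (The KYP cone). Let $(A,B)$ be a real controllable pair with $n$ states and one input. Put $v(s)=\big((sI-A)^{-1}B;\,1\big)$ and

$$C=\{M\in\mathbb S^{n+1}:\ v(i\omega)^*Mv(i\omega)\ge0\ \text{ for all real }\omega\text{ with }\det(i\omega I-A)\ne0\}.$$

The KYP lemma [2] represents $C$ with a symmetric matrix of $n(n+1)/2$ additional variables. By controllability, the entries of $\tilde v(s)=\det(sI-A)\,v(s)$ form a basis of $\mathbb R[s]_n$. The identity

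$$p(\omega^2)=\tilde v(i\omega)^*M\tilde v(i\omega)$$

therefore defines a linear surjection $M\mapsto p$ onto $\mathbb R[t]_n$. The cone $C$ is the preimage of the polynomials nonnegative on $[0,\infty)$, so it is the direct sum of a copy of that cone and a linear space. Table 2 gives

$$\operatorname{aux}(C)=\lfloor n^2/4\rfloor.$$

About half of the Lyapunov variables can be removed, and the rest are indispensable.

## 4. Conclusions

We have determined the least number of variables in exact semidefinite and hyperbolic descriptions of cones of sums of squares, including weighted sums whose constraints vanish at a common point with independent gradients. As a consequence, the lifting $Y=\bar x\bar x^T$ for quadratic matrix inequalities is optimal in the worst case.

The bounds concern descriptions that are exact for all linear objectives. They do not apply to approximations or bound the running time of an algorithm, and particular instances of (1) can need fewer variables. The exact counts for constraints without a common zero, and for the KYP cone with several inputs, are not settled here.
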